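# Sharp Isoperimetric Bounds for the Collapse Load of Plastic Plates

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives sharp lower bounds for the collapse load of a rigid, perfectly plastic plate of arbitrary shape. We prove that the collapse load does not increase when the plate is replaced by a disc of the same area, and a bounded nonnegative load by its symmetric decreasing rearrangement. For simply supported plates this holds for every isotropic convex yield criterion. For clamped plates it holds under one condition on the criterion, which the von Mises, Tresca, Johansen, and Frobenius criteria all satisfy. In these cases the disc is, up to null sets, the only weakest shape under a uniform load. We also prove that a uniformly loaded clamped Johansen plate with yield moments $M_\pm$ carries at least the pressure $\frac32(M_++M_-)h^2$, where $h$ is its Cheeger constant. The factor $\frac32$ is best possible, and for the square with $M_+=M_-$ the bound is within 0.4% of the exact value.

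## 1. Introduction

The starting point of this work is the plate problem of Ben-Tal, Teboulle, and Yang [4]. Following Yang [19], they obtain the collapse load of a plate by minimizing the integral of a norm of the Hessian, and they solve the discretized problem by a sequence of least-squares problems. Such a computation treats one plate at a time, and a trial mechanism bounds the collapse load from above, which is the unsafe side. We ask what load a plate is guaranteed to carry on the basis of its geometry alone.

The classical result is due to Schumann [17]: a simply supported, uniformly loaded Tresca plate carries a total load of at least $6\pi$ times its yield moment, which is the value for a disc. For elastic plates, the clamped case of such questions is known to be difficult, because symmetrization does not respect second derivatives. See Nadirashvili [14] for Rayleigh's conjecture, and [3], [5], and [12] for recent results on compliance and on $L^p$ norms of the Laplacian. The $L^1$ norm of the Laplacian is treated in [16]. These results do not apply to plastic plates, whose dissipation depends on both principal curvatures. Averaging over rotations does reduce such a dissipation [2], but it does not preserve the area of the support.

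We have two main results. The first is that *the circular plate is the weakest plate of given area*, for any bounded nonnegative load, rearranged accordingly (Theorem 4.1). For simply supported plates the yield criterion may be any isotropic convex one. For clamped plates we need condition (H) of Section 2. It holds for the standard criteria, including that of von Mises and the Frobenius criterion of [4]; we do not know whether it can be removed. Theorem 4.2 settles the case of equality for a uniform load.

The second result takes the shape into account. For a uniform load we bound the collapse load from below by a multiple of the squared Cheeger constant (Theorem 5.1). The multiple is best possible for Johansen plates with either edge condition, and for simply supported Tresca plates, where the bound implies Schumann's. The form of this bound is not our idea. Lower bounds in terms of the squared ratio of perimeter to area were conjectured by Lowe [13]; see also [1]. We have not been able to consult these two papers to compare the exact formulations, and we know of no earlier proof.

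Section 2 describes the class of problems. Section 3 contains three estimates on the level sets of a mechanism. Two are of a classical kind, see [17] and [18]. The third, Lemma 3.4, is the new step that makes the clamped case accessible, and it requires no assumption on the topology of the level sets. The comparison with the disc is proved in Section 4. In Section 5 we obtain the Cheeger bound from a moment field built on a surface of constant mean curvature. Section 6 gives numerical values.

## 2. A Class of Plate Problems

An *isotropic yield criterion* is a compact convex set $K\subset\mathbb R^2$ that contains the origin in its interior and is symmetric under $(m,n)\mapsto(n,m)$. A moment tensor is admissible if its pair of principal values lies in $K$. Let $\sigma$ be the support function of $K$. For a symmetric matrix $\xi$ with eigenvalues $\xi_1,\xi_2$, put

$$F(\xi):=\sigma(\xi_1,\xi_2)=\max\{m\xi_1+n\xi_2:(m,n)\in K\}.$$

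The plate is a nonempty bounded open set $\Omega\subset\mathbb R^2$. No regularity or connectedness is assumed. The load is a function $\varphi\in L^\infty(\Omega)$ with $\varphi\ge0$ and $\int\varphi>0$. A mechanism $v$ dissipates

$$D(v):=\int_\Omega F(-\nabla^2v)\,dx .$$

The simply supported and the clamped mechanisms are, respectively,

$$V_s:=\{v\in C^\infty(\Omega)\cap C(\bar\Omega):v=0\text{ on }\partial\Omega\},\qquad V_c:=C_c^\infty(\Omega).$$

Mechanisms with hinge lines arise as limits of these. As in problem (2.3) of [4], the *collapse load* is

$$\lambda_e(\Omega,\varphi):=\inf\Big\{D(v):v\in V_e,\ \int_\Omega\varphi v\,dx=1\Big\},\qquad e\in\{s,c\}. \tag{2.1}$$

We write $\lambda_e(\Omega)$ when $\varphi\equiv1$.

Two numbers attached to $K$ play a role:

$$m_0:=\max\{m:(m,m)\in K\}>0,\qquad m_1:=\min\{m:(m,n)\in K\text{ for some }n\}<0 .$$

By symmetry and convexity,

$$m+n\le2m_0\qquad\text{for all }(m,n)\in K. \tag{2.2}$$

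For clamped plates we use the condition

$$\text{(H)}\qquad (m_1,n_1)\in K\ \text{ for some } n_1\le m_0 .$$

It says that a hogging hinge can form with a tangential moment no larger than the strength in equal biaxial sagging.

**Example 1: Frobenius.** The set $m^2+n^2\le1$ is the criterion used in [4]. Here $m_0=1/\sqrt2$, and (H) holds with $(m_1,n_1)=(-1,0)$.

**Example 2: Von Mises.** For $m^2-mn+n^2\le1$ we have $m_0=1$, and (H) holds with $(m_1,n_1)=(-2,-1)/\sqrt3$. More generally, the ellipse $m^2-2\nu mn+n^2\le1$, $|\nu|<1$, satisfies (H) if and only if $\nu\ge-\frac12$.

**Example 3: Tresca.** For $\max\{|m|,|n|,|m-n|\}\le1$ we have $m_0=1$, and (H) holds with $(m_1,n_1)=(-1,0)$.

**Example 4: Johansen.** The square $K=[-M_-,M_+]^2$ is the usual criterion for reinforced concrete slabs. Here $m_0=M_+$, and (H) holds with $(m_1,n_1)=(-M_-,0)$.

## 3. Level Set Estimates

We denote area by $|E|$ and perimeter by $L(E)$. The first lemma is a case of Bonnesen's inequality [15]. Since we need the case of equality, we include a proof by Hurwitz's method.

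**Lemma 3.1.** *Let $C$ be a compact convex set of diameter $2d>0$. Then*

$$\beta(C):=dL(C)-|C|-\pi d^2\ge0,$$

*with equality only if $C$ is a disc.*

*Proof.* Let $\chi(\vartheta)=a_0+\sum_{j\ge1}(a_j\cos j\vartheta+b_j\sin j\vartheta)$ be the support function of $C$. Choose the axes so that $\chi(0)+\chi(\pi)=2d$. Then $d-a_0=\sum_{j\ge1}a_{2j}$, and this number is nonnegative because the diameter is the largest width. From

$$L(C)=2\pi a_0,\qquad |C|=\pi a_0^2-\frac\pi2\sum_{j\ge2}(j^2-1)(a_j^2+b_j^2)$$

we obtain

$$\beta(C)=\frac\pi2\sum_{j\ge2}(j^2-1)(a_j^2+b_j^2)-\pi\Big(\sum_{j\ge1}a_{2j}\Big)^2 .$$

Since $\sum_{j\ge1}(4j^2-1)^{-1}=\frac12$, the Cauchy–Schwarz inequality gives $\beta(C)\ge0$.

If equality holds, then $a_{2j}=\gamma/(4j^2-1)$ with $\gamma\ge0$, and all other coefficients of order at least two vanish. Hence

$$\chi+\chi''=a_0+\frac\gamma2-\frac{\pi\gamma}2(\delta_0+\delta_\pi).$$

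By convexity this measure is nonnegative, so $\gamma=0$ and $C$ is a disc. □

Let $E$ be a nonempty, smoothly bounded, bounded open set. It has finitely many components, and their closures are disjoint. Let $E^1$ be a component of largest diameter $2d$, let $C$ be its closed convex hull, and define

$$W(E):=L(C)+\frac{|E\setminus C|}{d}. \tag{3.1}$$

If several components have the largest diameter, we choose one that makes (3.1) largest. Let $\mathcal A(E)$ be the minimum of $|E\triangle B|/|E|$ over discs $B$ of area $|E|$. The next lemma shows that $W$ can replace the perimeter in the isoperimetric inequality.

**Lemma 3.2.** *We have $L(E)\ge W(E)\ge\sqrt{4\pi|E|}$. Moreover, for every $\eta>0$ there is $\delta\in(0,1)$ such that $4\pi|E|\le(1-\delta)W(E)^2$ whenever $\mathcal A(E)\ge\eta$.*

*Proof.* Since $E^1$ is connected, $L(E^1)\ge L(C)$. Any other component $E'$ has $|E'|\le\pi d^2$ by the isodiametric inequality, so $L(E')\ge\sqrt{4\pi|E'|}\ge2|E'|/d$. Summing gives $L(E)\ge W(E)$.

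The second inequality follows from Lemma 3.1 and the identity

$$d\big(W(E)-\sqrt{4\pi|E|}\big)=\beta(C)+|C\setminus E|+\big(\sqrt{|E|}-d\sqrt\pi\big)^2. \tag{3.2}$$

For the last assertion, suppose that $W(E_j)^2/(4\pi|E_j|)\to1$, and rescale so that $d=1$. By (3.2), $|E_j|\to\pi$, $|C_j\setminus E_j|\to0$, and $\beta(C_j)\to0$. By Blaschke's selection theorem and Lemma 3.1, translates of a subsequence of $C_j$ converge to the unit disc. Along this subsequence

$$|E_j\triangle C_j|=|E_j|-|C_j|+2|C_j\setminus E_j|\to0,$$

and therefore $\mathcal A(E_j)\to0$. □

Now fix $v\in V_s$ with $D(v)<\infty$ and $T:=\max v>0$; note that $V_c\subset V_s$. The Hessian of $v$ is integrable, because $0$ is interior to $K$. Let $\kappa_1\ge\kappa_2$ be the eigenvalues of $-\nabla^2v$. For $0<t<T$ put

$$E_t:=\{v>t\},\qquad \mu(t):=|E_t| .$$

The closure of $E_t$ is a compact subset of $\Omega$. By Sard's theorem, the regular values of $v$ form an open subset of $(0,T)$ of full measure. For a regular value $t$ define

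$$q(t):=\int_{\partial E_t}\frac{ds}{|\nabla v|}=-\mu'(t),\qquad G(t):=\frac{W(E_t)^2}{q(t)}\ge\frac{4\pi\mu(t)}{q(t)}. \tag{3.3}$$

The components of $E_t$ vary continuously near a regular value, so $G$ is measurable.

**Lemma 3.3.** *For every regular value $t\in(0,T)$,*

$$\int_{E_t}(\kappa_1+\kappa_2)\,dx\ge G(t), \tag{3.4}$$

$$\int_{\partial E_t}\frac{\kappa_1^+}{|\nabla v|}\,ds\ge2\pi. \tag{3.5}$$

*Proof.* By the divergence theorem and the Cauchy–Schwarz inequality, the left side of (3.4) equals

$$\int_{\partial E_t}|\nabla v|\,ds\ge \frac{L(E_t)^2}{q(t)},$$

and Lemma 3.2 applies.

The outer boundary of a component of $E_t$ is a Jordan curve. If $\tau$ is its unit tangent and $c$ its curvature, then $\kappa_1\ge-\tau\cdot\nabla^2v\,\tau=c|\nabla v|$. Since $\int c\,ds=2\pi$, we obtain (3.5). □

The next estimate concerns the region *below* a level, and it involves only one principal curvature.

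**Lemma 3.4.** *If $v\in V_c$, then for every regular value $t\in(0,T)$,*

$$\int_{\{v<t\}}(-\kappa_2)\,dx\ge2\pi t+G(t). \tag{3.6}$$

*Proof.* Extend $v$ by zero to $\mathbb R^2$. Let $E=E_t$, and let $E^1$, $C$, and $d$ be as in (3.1). We decompose the complement of $\bar E^1$ into straight fibres and integrate along them.

*Step 1: The fibres.* The set $\bar E^1$ is a union of closed discs of a fixed radius. So is $C$, and hence $\partial C$ is of class $C^{1,1}$. Let $\gamma(s)$ be its parametrization by arc length, $\mathbf n(s)$ its outer normal, and $c(s)\ge0$ its curvature, so that $\int c\,ds=2\pi$. The rays

$$y\mapsto\gamma(s)+y\,\mathbf n(s),\qquad y>0,$$

partition $\mathbb R^2\setminus C$. The area element is $J\,dy\,ds$, where $J=1+c(s)y$.

The set $\partial C\setminus\bar E^1$ contains no extreme point of $C$. It is therefore a countable union of open segments with endpoints in $\bar E^1$, which we call *lids*. We call the components of $\operatorname{int}C\setminus\bar E^1$ *pockets*. Each lid borders exactly one pocket. No pocket has two lids: an arc through the pocket joining them would separate, within $C$, the two endpoints of either lid, although $\bar E^1$ is connected.

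Cut each pocket into maximal parallel open segments, perpendicular to its lid if it has one, and in any fixed direction otherwise. Join each segment that ends on a lid to the ray that starts there. Since $c=0$ on a lid, the formula $J=1+cy$ remains valid along the extended ray.

The complement of $\bar E^1$ is now partitioned into fibres of two kinds:

- half-lines, one for each $s$, starting at a point of $\partial E^1$ at which $J=1$;
- bounded segments with both ends on $\partial E^1$, for which we put $c=0$ and $J=1$.

By Fubini's theorem in each pocket, $dx=J\,dy\,d\omega$, where $\omega$ is a $\sigma$-finite measure on the set of fibres that equals $ds$ on the half-lines.

*Step 2: The crossings.* Let $f(y)$ be the restriction of $v$ to a fibre. Let $Y$ be the set of finite endpoints of the components of $\{f<t\}$, so that $f=t$ on $Y$. Looking at a one-sided neighborhood of each point of $Y$, we find

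$$\liminf_{\eta\downarrow0}\frac1\eta\int_{\{t-\eta<f<t\}}J\,dy\ge\sum_Y\frac J{|f'|},$$

with the convention $1/0=\infty$. Since $\eta^{-1}|\{t-\eta<v<t\}|\to q(t)$, Fatou's lemma gives

$$\int\sum_Y\frac J{|f'|}\,d\omega\le q(t). \tag{3.7}$$

We have $J\ge1$ and $|f'|\le\max|\nabla v|$. Thus, on almost every fibre, $Y$ is finite and $f'\ne0$ on $Y$.

Consider such a fibre, and suppose that it is a half-line. Its starting point belongs to $Y$, because $v<t$ just outside $\bar E^1$. Each maximal interval $[y_1,y_2]$ of the open half-line on which $f\ge t$ has both ends in $Y$. It lies in the closure of a single component of $E$, so $y_2-y_1\le2d$. As $J$ is affine,

$$\int_{y_1}^{y_2}J\,dy\le d\,\big(J(y_1)+J(y_2)\big).$$

Hence $\sum_YJ\ge1+d^{-1}\int_{\{f>t\}}J\,dy$. The half-lines cover $\mathbb R^2\setminus C$, so integration in $s$ yields

$$\int\sum_YJ\,d\omega\ge L(C)+\frac{|E\setminus C|}d=W(E). \tag{3.8}$$

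*Step 3: Integration.* On each fibre, $-\kappa_2\ge f''$ and $Jf''=(Jf'-cf)'$. The integral of $Jf''$ over a bounded component of $\{f<t\}$ is therefore the sum of $J|f'|$ at its two ends. Over an unbounded component it is the value of $J|f'|+ct$ at the finite end, because $v$ has compact support. Consequently,

$$\int_{\{v<t\}}(-\kappa_2)\,dx\ge2\pi t+\int\sum_YJ|f'|\,d\omega .$$

By the Cauchy–Schwarz inequality, (3.7), and (3.8), the last integral is at least $W(E)^2/q(t)$. □

## 4. Comparison with the Circular Plate

Let $\Omega^*=B_R$ be the disc centered at the origin with $\pi R^2=|\Omega|$. Let $\varphi^*$ be the symmetric decreasing rearrangement of $\varphi$, and put

$$P(r):=\int_{B_r}\varphi^*\,dx .$$

For $m_1\le m\le m_0$ define

$$k(m):=\max\{n-m:(m,n)\in K\}.$$

This function is concave and upper semicontinuous on an interval, hence continuous. It is nonnegative at both ends of the interval, hence throughout. Let the edge moment be

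$$m_*:=0\quad\text{if }e=s,\qquad m_*:=m_1\quad\text{if }e=c.$$

By a *profile for $\lambda\ge0$* we mean a nonincreasing, locally Lipschitz function $m:(0,R]\to[m_*,m_0]$ such that

$$-rm'(r)+k(m(r))\ge\frac{\lambda P(r)}{2\pi}\qquad\text{for almost every }r. \tag{4.1}$$

With equality, (4.1) is the equilibrium equation for the radial moment of a circular plate at yield.

**Lemma 4.1.** *There is a profile for $\lambda=\lambda_e(\Omega^*,\varphi^*)$.*

*Proof.* Write $p=\lambda P/(2\pi)$. Let $w\in C^\infty[0,R]$ vanish near $0$, and also near $R$ if $e=c$. Then $v(x)=\int_{|x|}^Rw\,dr$ is a mechanism for the disc. The eigenvalues of $-\nabla^2v$ are $w'$ and $w/r$, and $\int\varphi^*v\,dx=\int_0^RPw\,dr$. By (2.1) and $D\ge0$,

$$\int_0^Rpw\,dr\le\int_0^R\sigma(rw',w)\,dr .$$

Regard the left side as a linear functional of the pair $(rw',w)\in L^1((0,R);\mathbb R^2)$. By the Hahn–Banach theorem it extends to a linear functional on the whole space that is dominated by $\int\sigma$. The extension is represented by a bounded pair $(m,n)$, and domination means that $(m,n)\in K$ almost everywhere. Thus

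$$\int_0^R(rmw'+nw)\,dr=\int_0^Rpw\,dr$$

for all $w$ as above.

It follows that $(rm)'=n-p$, so $m$ is locally Lipschitz on $(0,R]$. If $e=s$, then $w(R)$ is arbitrary and $m(R)=0$. In both cases $m\ge m_1$ and $m(R)\ge m_*$. By (2.2),

$$\big(r^2(m-m_0)\big)'=r(m+n-2m_0-p)\le0,$$

and therefore $m\le m_0$. Since $n-m\le k(m)$, the function $m$ satisfies (4.1).

To obtain monotonicity, put $\tilde m(r):=\max_{[r,R]}m$. This function is nonincreasing and locally Lipschitz, with values in $[m_*,m_0]$. Almost everywhere on $\{\tilde m=m\}$ we have $\tilde m'=m'$, so (4.1) holds for $\tilde m$ there.

Suppose that $\tilde m(r)>m(r)$. Then $\tilde m'(r)=0$. Let $\bar r>r$ be the first point at which $m(\bar r)=\tilde m(r)$. Since $m<m(\bar r)$ on $[r,\bar r)$, there are points $r_j\uparrow\bar r$ at which $m'>0$ and (4.1) holds. At these points $k(m(r_j))\ge p(r_j)\ge p(r)$. In the limit, $k(\tilde m(r))\ge p(r)$. Hence $\tilde m$ is a profile. □

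We now transfer a profile to an arbitrary mechanism. Let $v$ be as in Section 3, and define

$$\rho(t):=R\exp\Big(-\int_0^t\frac{2\pi}{G(\tau)}\,d\tau\Big),\qquad0\le t<T. \tag{4.2}$$

By (3.3), $4\pi/G\le-(\log\mu)'$ almost everywhere. Since $\mu$ is nonincreasing and at most $\pi R^2$, the integral is finite and

$$\pi\rho(t)^2\ge\mu(t). \tag{4.3}$$

**Lemma 4.2.** *Let $e=s$, or let $e=c$ and assume* (H). *If there is a profile for $\lambda$, then every $v\in V_e$ with $D(v)<\infty$ and $T>0$ satisfies*

$$D(v)\ge\lambda\int_0^TP(\rho(t))\,dt\ge\lambda\int_\Omega\varphi v\,dx. \tag{4.4}$$

*In particular, $\lambda_e(\Omega,\varphi)\ge\lambda$.*

*Proof.* Put $\theta=0$ if $e=s$, and $\theta=(n_1-m_1)/(m_0-m_1)$ if $e=c$. In the second case, symmetry of $K$ gives $n_1\ge m_1$, and (H) gives $n_1\le m_0$. Thus $0\le\theta\le1$.

For $m_*\le m\le m_0$ let $\ell(m):=\theta(m_0-m)$. The point $(m,m+\ell(m))$ lies on the segment from $(m_0,m_0)$ to $(0,0)$ if $e=s$, and on the segment from $(m_0,m_0)$ to $(m_1,n_1)$ if $e=c$. It therefore belongs to $K$, and $\ell\le k$.

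In the definition of $F$, use this point where $\kappa_1\le0$, and the point $(m,m+k(m))$ where $\kappa_1>0$. Pair the first coordinate with $\kappa_2$. We obtain, for every $m\in[m_*,m_0]$,

$$F(-\nabla^2v)\ge\big(m+\ell(m)\big)(\kappa_1+\kappa_2)+\ell(m)(-\kappa_2)+\big(k(m)-\ell(m)\big)\kappa_1^+ . \tag{4.5}$$

Let $m(\cdot)$ now denote the profile. Define $a(t):=m(\rho(t))$ for $0<t<T$, $a(t):=m_*$ for $t\le0$, and $a(T):=a(T-)$. Then $a$ is nondecreasing, and it is locally absolutely continuous on $(0,T)$. Since $\rho'<0$ almost everywhere, the preimage of a null set under $\rho$ is null. The chain rule therefore gives

$$a'(t)G(t)=-2\pi\rho(t)\,m'(\rho(t))\qquad\text{for almost every }t. \tag{4.6}$$

Consider the nonnegative measure on $[0,T]$ given by

$$\alpha:=\big(a(0+)-m_*\big)\delta_0+a'(t)\,dt+\big(m_0-a(T)\big)\delta_T .$$

For every $\tau\le T$ we have $a(\tau)-m_*=\alpha\{t<\tau\}$ and $m_0-a(\tau)=\alpha\{t\ge\tau\}$. We substitute $m=a(v(x))$ in (4.5) and integrate over $\Omega$. Call the three resulting integrals $I_1$, $I_2$, and $I_3$.

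The Hessian of $v$ vanishes almost everywhere on each level set. Hence the functions

$$A(t):=\int_{\{v>t\}}(\kappa_1+\kappa_2)\,dx,\qquad B(t):=\int_{\{v\le t\}}(-\kappa_2)\,dx-2\pi t$$

are continuous on $[0,T]$. By (3.4), $A\ge G$ almost everywhere, and so $A\ge0$ everywhere. If $e=c$, the same holds for $B$ by (3.6).

We have

$$m+\ell(m)=m_*+\ell(m_*)+(1-\theta)(m-m_*).$$

The constant $m_*+\ell(m_*)$ contributes nothing to $I_1$: it is zero if $e=s$, and $\int\Delta v=0$ if $e=c$. By Fubini's theorem,

$$I_1=(1-\theta)\int A\,d\alpha\ge(1-\theta)\int_0^Ta'G\,dt .$$

In the same way,

$$I_2=\theta\int\big(B(t)+2\pi t\big)\,d\alpha(t)\ge\theta\int_0^Ta'G\,dt+2\pi\int_0^T\ell(a)\,dt,$$

where we used $\int t\,d\alpha=\int_0^T(m_0-a)\,dt$. If $e=s$, both sides vanish. Finally, the coarea formula and (3.5) give

$$I_3\ge2\pi\int_0^T\big(k(a)-\ell(a)\big)\,dt .$$

Adding these inequalities, and using (4.6) and (4.1), we arrive at

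$$D(v)\ge\int_0^T\big(a'G+2\pi k(a)\big)\,dt\ge\lambda\int_0^TP(\rho(t))\,dt .$$

By (4.3) and the Hardy–Littlewood inequality, $P(\rho(t))\ge\int_{E_t}\varphi\,dx$. The integral of the right side over $(0,T)$ is $\int\varphi v^+\ge\int\varphi v$. □

Lemmas 4.1 and 4.2 together prove our first main result.

**Theorem 4.1.** *Let $K$ be an isotropic yield criterion, $\Omega$ a bounded open set, and $\varphi$ a bounded nonnegative load. Then*

$$\lambda_s(\Omega,\varphi)\ge\lambda_s(\Omega^*,\varphi^*).$$

*If $K$ satisfies* (H), *then also*

$$\lambda_c(\Omega,\varphi)\ge\lambda_c(\Omega^*,\varphi^*).$$

The infimum in (2.1) need not be attained. To treat the case of equality, we therefore improve (4.3) uniformly over all nearly optimal mechanisms.

**Theorem 4.2.** *Let the load be uniform. Let $e=s$, or let $e=c$ and assume* (H). *If $\lambda_e(\Omega)=\lambda_e(\Omega^*)$, then $\Omega$ is a disc up to a set of measure zero.*

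*Proof.* Put $\lambda=\lambda_e(\Omega^*)$. The function $m_0(1-r^2/R^2)$ is a profile for $4m_0/R^2$, so $\lambda>0$ by Lemma 4.2.

Suppose that $\mathcal A(\Omega)>0$. Subsets of $\Omega$ of nearly full area then have asymmetry at least $\mathcal A(\Omega)/2$. By Lemma 3.2 there are $\varepsilon>0$ and $\delta\in(0,1)$ such that

$$4\pi|E|\le(1-\delta)W(E)^2 \tag{4.7}$$

for every smoothly bounded $E\subset\Omega$ with $|E|\ge|\Omega|\exp(-\varepsilon)$. Put $b=2\pi m_0/\lambda$, and decrease $\varepsilon$ so that $t_0:=\varepsilon/b\le1/(2|\Omega|)$.

Let $v\in V_e$ satisfy $\int v=1$ and $D(v)\le2\lambda$. Put $y(t):=\log(|\Omega|/\mu(t))$, a nonnegative increasing function. Since $F\ge0$ and $F(\xi)\ge m_0\operatorname{tr}\xi$, (3.3) and (3.4) give

$$2\lambda\ge m_0G(t)\ge\frac{4\pi m_0}{y'(t)}$$

at every regular value. Hence $y'\ge b$ almost everywhere, and $y(t)\ge\varepsilon$ for $t\ge t_0$.

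By (3.3) and (4.7), $4\pi/G$ is almost everywhere at most the derivative of the nonnegative increasing function $y-\delta\min\{y,\varepsilon\}$. It follows from (4.2) that

$$\pi\rho(t)^2\ge\exp(\delta\varepsilon)\,\mu(t)\ge(1+\delta\varepsilon)\,\mu(t),\qquad t_0\le t<T .$$

We also have $\int_0^T\mu\,dt\ge1$ and $\int_{t_0}^T\mu\,dt\ge1-t_0|\Omega|\ge\frac12$. Now (4.3) and (4.4) give $D(v)\ge\lambda(1+\delta\varepsilon/2)$. Therefore

$$\lambda_e(\Omega)\ge\lambda\min\{2,\,1+\delta\varepsilon/2\}>\lambda .\qquad\square$$

## 5. A Cheeger Bound via Moment Fields

The area of a plate says little about its strength when the plate is long or has narrow parts. A better measure is the *Cheeger constant*

$$h(\Omega):=\inf\Big\{\frac{L(E)}{|E|}:E\subset\Omega,\ |E|>0\Big\},$$

where the perimeter is taken in $\mathbb R^2$. The isoperimetric inequality gives $h(\Omega)\ge h(\Omega^*)=2/R$.

We use the following existence theorem of Giusti [8]; see also Giaquinta [7]. Let $U$ be a bounded connected open set with smooth boundary, and let $H>0$ be a constant. Suppose that $H|E|<L(E)$ for every set $E\subset U$ of finite perimeter with $0<|E|<|U|$. Then the equation of constant mean curvature

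$$\nabla\cdot\frac{\nabla\psi}{\sqrt{1+|\nabla\psi|^2}}=H \tag{5.1}$$

has a solution $\psi\in C^2(U)$. By elliptic regularity, $\psi$ is smooth.

**Lemma 5.1.** *Let $U\subset\Omega$ be a smoothly bounded open set, and let $0<H<h(\Omega)$. Then there is a smooth vector field $z$ on $U$ such that*

$$|z|<1,\qquad\nabla\cdot\nabla\cdot(z\otimes z)\ge\tfrac32H^2 .$$

*Proof.* Solve (5.1) on each component of $U$, and put $z=\nabla\psi/\sqrt{1+|\nabla\psi|^2}$. Since $\nabla\cdot z=H$ is constant,

$$\sum_{i,j}\partial_i\partial_j(z_iz_j)=\sum_i\partial_i\Big(Hz_i+\sum_jz_j\partial_jz_i\Big)=H^2+\operatorname{tr}\big((\nabla z)^2\big).$$

The matrix $\nabla z$ is the product of the Hessian of $p\mapsto\sqrt{1+|p|^2}$, which is positive definite, and the symmetric matrix $\nabla^2\psi$. Its two eigenvalues are therefore real. Their sum is $H$, so the sum of their squares is at least $H^2/2$. □

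**Theorem 5.1.** *Let $\Omega$ be a bounded open set under a uniform load, and let $M_+,M_->0$.*

(i) *If $K$ contains $[0,M_+]^2$, then*

$$\lambda_s(\Omega)\ge\tfrac32M_+\,h(\Omega)^2 .$$

(ii) *If $K$ contains $[-M_-,M_+]^2$, then*

$$\lambda_c(\Omega)\ge\tfrac32(M_++M_-)\,h(\Omega)^2 .$$

*Proof.* We treat both cases together, putting $M_-=0$ in case (i). Write $S=M_++M_-$. Let $v$ be a mechanism with $\int v=1$ and $D(v)<\infty$. Take regular values $0<t'<t<T$ and a number $0<H<h(\Omega)$. Let $z$ be given by Lemma 5.1 on $U=E_{t'}$, and define the moment field

$$M:=M_+I-S\,z\otimes z .$$

For a symmetric matrix $\xi$, the number $M:\xi$ is a convex combination of

$$M_+\xi_1+M_+\xi_2,\qquad -M_-\xi_1+M_+\xi_2,\qquad M_+\xi_1-M_-\xi_2 .$$

Hence $F(\xi)\ge M:\xi$.

Let $\mathbf n=-\nabla v/|\nabla v|$ be the outer normal of $E_t$, and put $g=\int_{\partial E_t}|\nabla v|\,ds$. Two integrations by parts give

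$$\int_{E_t}M:(-\nabla^2v)\,dx=\int_{\partial E_t}(\mathbf n\cdot M\mathbf n)|\nabla v|\,ds-\int_{E_t}(\nabla\cdot\nabla\cdot M)(v-t)\,dx .$$

Since $\mathbf n\cdot M\mathbf n\ge-M_-$, and $v>t$ on $E_t$, Lemma 5.1 yields

$$\int_{E_t}F(-\nabla^2v)\,dx\ge-M_-g+\tfrac32SH^2\int_\Omega(v-t)^+dx. \tag{5.2}$$

We claim that

$$\int_{\Omega\setminus E_t}F(-\nabla^2v)\,dx\ge M_-g. \tag{5.3}$$

In case (i) this is trivial. In case (ii), $(-M_-,-M_-)\in K$, so $F(-\nabla^2v)\ge M_-\Delta v$. Moreover, $\int_{\Omega\setminus E_t}\Delta v\,dx=g$, because $v$ has compact support. This proves (5.3).

Add (5.2) and (5.3), and let $t\downarrow0$ and $H\uparrow h(\Omega)$. We obtain

$$D(v)\ge\tfrac32S\,h(\Omega)^2\int_\Omega v^+dx\ge\tfrac32S\,h(\Omega)^2 .\qquad\square$$

For convex clamped Johansen plates, the Cheeger constant also gives an upper bound, and the two bounds differ by a factor of $\frac43$.

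**Corollary 5.1.** *Let $K=[-M_-,M_+]^2$, and let $\Omega$ be bounded, open, and convex. Then*

$$\frac32\le\frac{\lambda_c(\Omega)}{(M_++M_-)\,h(\Omega)^2}\le2 .$$

*The lower bound is attained by discs, and the upper bound is approached by long rectangles.*

*Proof.* The lower bound is Theorem 5.1. Let $C\subset\Omega$ be a compact convex set with nonempty interior, and let $v$ be the distance to $\mathbb R^2\setminus C$. This function is concave on $C$. Thus $-\nabla^2v$ is the difference of two positive semidefinite matrix measures, carried by $\operatorname{int}C$ and by $\partial C$, each of total trace $L(C)$. For the present criterion,

$$F(\xi)=\max\{M:\xi\ :\ -M_-I\preceq M\preceq M_+I\}.$$

The mollifications of $v$ therefore dissipate at most $SL(C)$, where $S=M_++M_-$. Hence

$$\lambda_c(\Omega)\int v\,dx\le SL(C). \tag{5.4}$$

From $|\{v>t\}|\ge|C|-tL(C)$ we get $\int v\ge|C|^2/(2L(C))$, and so $\lambda_c(\Omega)\le2S(L(C)/|C|)^2$. The infimum defining $h(\Omega)$ is attained by a convex set [11]. Letting $C$ run through slightly shrunken copies of this set proves the upper bound.

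If $C$ is a disc of radius $r$, then $\int v=\pi r^3/3$. Thus (5.4) gives $\lambda_c(B_R)\le6S/R^2=\frac32S\,h(B_R)^2$.

For $\Omega=(0,l)\times(-1,1)$, use the admissible field $M=\operatorname{diag}(0,M_+-Sx_2^2)$. It gives $D(v)\ge\int M:(-\nabla^2v)=2S\int v$ for every $v\in V_c$, so $\lambda_c(\Omega)\ge2S$. On the other hand, $h(\Omega)\le1+2/l$. □

Part (i) of Theorem 5.1 is also sharp for the Johansen criterion, and for the Tresca criterion with $M_+=1$. In both cases $F(\xi)=M_+\operatorname{tr}\xi$ for positive semidefinite $\xi$. The cone $R-|x|$, smoothed concavely at its apex, then shows that $\lambda_s(B_R)\le6M_+/R^2$.

## 6. Numerical Examples

We evaluate the bounds for a uniform load, with the criteria normalized as in Section 2.

**Example 6.1.** By Theorem 4.1 and scaling, the total collapse load $\lambda_e(\Omega)|\Omega|$ of any plate is at least that of the unit disc. The classical solutions for circular plates [9], [10] thus become best possible lower bounds for all shapes. They are listed in Table 1, whose first entry is Schumann's bound.

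**Table 1.** Least total collapse load over all shapes.

| Criterion | Simply supported | Clamped |
|---|---|---|
| Tresca | $6\pi$ | $\approx11.26\pi$ |
| Von Mises | $\approx6.5\pi$ | $\approx12.5\pi$ |
| Johansen | $6\pi M_+$ | $6\pi(M_++M_-)$ |

For other criteria, Lemma 4.2 turns any trial profile into a safe load. Take $m=m_0-(m_0-m_*)r^2/R^2$. By concavity, $k(m)\ge k(m_*)r^2/R^2$. Assuming (H) in the clamped case, we obtain

$$\lambda_e(\Omega)\,|\Omega|\ge4\pi(m_0-m_*)+2\pi k(m_*).$$

For the Frobenius criterion of [4], a plate of any shape therefore carries a total load of at least $(2+2\sqrt2)\pi$ when simply supported, and at least $(6+2\sqrt2)\pi$ when clamped. We do not claim that these two explicit values are sharp.

**Example 6.2.** The unit square has $h=2+\sqrt\pi$, see [11]. For the clamped Johansen plate with $M_+=M_-=1$, Theorem 5.1 gives

$$\lambda_c\ge3(2+\sqrt\pi)^2=42.69\ldots$$

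The exact value, found by Fox [6], is $42.851$, so the bound is within 0.4%. The comparison with the disc gives only $12\pi\approx37.70$. For the simply supported Tresca square, Theorem 5.1 gives $\lambda_s\ge21.34$, whereas Schumann's inequality gives $6\pi\approx18.85$.
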